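# Exact multiplier rules for approximate solutions of robust multiobjective programs without strict Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we sharpen and correct the Fritz John rule of Saadati and Oveisiha for approximate weakly robust quasi-efficient solutions in Asplund spaces. We first prove a rule that needs no topology on the uncertainty sets and no closedness of the subdifferential mappings. It covers every locally Lipschitz objective between reflexive spaces. Two explicit defects, computed from difference quotients at the solution, are added to the tolerance, and both coefficients are optimal. The defect of the objective vanishes under directional differentiability at the solution, for any Asplund image space, so the customary strict Lipschitz assumption is unnecessary there. For affine uncertainty, we replace the closed convex hull over all active scenarios by one active scenario. Finally, we show that the rule without defects holds for all locally Lipschitz objectives if and only if the dual ordering cone has a norm compact base.

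**Keywords** Approximate solutions · Optimality conditions · Limiting subdifferential · Measure of noncompactness · Robust multiobjective optimization

**Mathematics Subject Classification (2020)** 49J52 · 90C17 · 90C29 · 90C46

## 1 Introduction

*Robust optimization* looks for decisions that remain feasible for every value of an uncertain parameter [2]. When several criteria compete, this leads to *robust multiobjective optimization*, for which Chuong [5] obtained optimality conditions in terms of the limiting subdifferential.

Approximate efficient solutions allow a prescribed error in the objective. Multiplier rules for them were given by Chuong and Kim [6] and, under uncertainty, by Fakhar et al. [8]. Saadati and Oveisiha [17] considered objectives with values in an infinite-dimensional space, and we work in their setting.

Let $f:X\to Y$ be a locally Lipschitz map between Asplund spaces, and let $\Omega\subset X$ be closed. Let $K\ne Y$ be a closed convex cone, and fix $e\in\operatorname{int}K$. Given nonempty sets $\mathcal V_i$ and functions $g_i:X\times\mathcal V_i\to\mathbb R$, the *robust* problem is

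$$(\mathrm{RP})\qquad \min\nolimits_K\ f(x)\quad\text{s.t.}\quad x\in\Omega,\quad g_i(x,v_i)\le0\quad\forall v_i\in\mathcal V_i,\ i=1,\dots,n.$$

Its feasible set is denoted by $F$.

**Definition 1.1** (See [17]). Let $\vartheta\in K$. A point $\bar x\in F$ is a *weakly robust $\vartheta$-quasi-efficient solution*, written $\bar x\in\vartheta\text{-quasi-}\mathcal S^w(RP)$, if

$$f(x)-f(\bar x)+\|x-\bar x\|\vartheta\notin-\operatorname{int}K\qquad\forall x\in F.$$

Put $\phi_i:=\sup_{v\in\mathcal V_i}g_i(\cdot,v)$ and $I:=\{i\mid\phi_i(\bar x)=0\}$. For $i\in I$, put

$$\mathcal V_i(\bar x):=\{v\in\mathcal V_i\mid g_i(\bar x,v)=0\},\qquad C_i:=\operatorname{cl}^*\operatorname{co}\bigcup_{v\in\mathcal V_i(\bar x)}\partial_xg_i(\bar x,v).$$

The main result of [17], Theorem 3.3 there, is stated under assumptions recalled in Section 2. It asserts that every such solution admits a nonzero pair $(y^*,\mu)\in K^+\times\mathbb R^I_+$ with

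$$0\in\partial\langle y^*,f\rangle(\bar x)+\sum_{i\in I}\mu_iC_i+\langle y^*,\vartheta\rangle B_{X^*}+N(\bar x;\Omega).\tag{1.1}$$

The proof identifies the normal coderivative of $f$ with $\partial\langle y^*,f\rangle(\bar x)$. This identity is valid for *strictly Lipschitzian* maps [12, Theorem 3.28], but not for all Lipschitz maps. We shall see that (1.1) itself can fail in Hilbert spaces.

Outside the differentiable and convex cases, the exact scalarized rules known to us for general infinite-dimensional cones rely on the strict, or compact, Lipschitz property; see Thibault [18], El Abdouni and Thibault [7], and [12]. The recent scalarized rule of Mao and Ye [11, Theorem 3.8] also imposes its weak$^*$ version on the constraint map, in addition to directional differentiability. The property excludes maps as simple as $x\mapsto|x|$ on $L^2$. Without it, the available conditions use coderivatives or nearby points [1, 14, 19]. For general index sets, the formulas of Mordukhovich and Nghia [13] and Pérez-Aros [15] likewise use nearby points and almost active indices.

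We prove the following.

- Theorem 3.2 gives (1.1) with the radius $\langle y^*,\vartheta+\chi e\rangle+\sum_i\mu_i\kappa_i$, where $\chi$ and $\kappa_i$ are explicit defects. The compactness, semicontinuity and closedness assumptions of [17] on the constraints are dropped. If $Y$ is reflexive, every locally Lipschitz $f$ is allowed. If $f$ is directionally differentiable at $\bar x$, then $\chi=0$ and $Y$ may be any Asplund space.
- Theorem 3.4 replaces each $C_i$ by one active scenario when the uncertainty is affine.
- Theorem 4.1 determines exactly the cones for which (1.1) holds as asserted in [17].

The first two results contain a weak$^*$ closure. It disappears when $X$ is weakly compactly generated (WCG), and in particular when $X$ is reflexive or separable.

Our multiplier is a Fréchet normal to the closure of the whole upper image of a blow-up of the data. Taking normals to the range of a map is an idea from the normal solvability theory of Pohozaev [16] and Browder [4]. Linearizing before taking normals is familiar in finite dimensions (see Gfrerer [9]), and the use of finite-dimensional sections follows Ioffe [10].

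The paper is arranged as follows. Section 2 contains the definitions and auxiliary lemmas. Section 3 establishes the necessary optimality conditions. Section 4 characterizes the admissible cones and shows that the conditions are sharp.

## 2 Preliminaries

We use the notation of [12], and spaces are Asplund unless we say otherwise. The Fréchet subdifferential and normal cone are $\widehat\partial$ and $\widehat N$, and their limiting counterparts are $\partial$ and $N$. We write $B(x,\rho)$ for a closed ball, $B_X$ for the closed unit ball, $d_\Omega$ for the distance function, and $K^+$ for the dual cone. For $V\subset Z^*$, we set $\sigma_V(z):=\sup_{v\in V}\langle v,z\rangle$. Bounded sequences in the dual of an Asplund space have weak$^*$ convergent subsequences.

The set $\Theta:=\{y^*\in K^+\mid\langle y^*,e\rangle=1\}$ is a weak$^*$ compact convex base of $K^+$, and $-\operatorname{int}K=\{y\mid\sigma_\Theta(y)<0\}$. We normalize multipliers by requiring them to lie in

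$$\Lambda:=\Big\{(y^*,\mu)\in K^+\times\mathbb R^I_+\ \Big|\ \langle y^*,e\rangle+\sum_{i\in I}\mu_i=1\Big\}.$$

A positive rescaling gives the normalization $\|y^*\|+\|\mu\|=1$ of [17].

The first lemma collects the calculus that we need.

**Lemma 2.1** (See [12]). *Let $h:X\to\mathbb R$ be Lipschitz around $\bar x$.*

1. (Theorem 2.33) *If $\varphi$ is lower semicontinuous and $h+\varphi$ has a finite local minimum at $\bar x$, then for each $\delta>0$ there are $x_1,x_2\in B(\bar x,\delta)$ with $0\in\widehat\partial h(x_1)+\widehat\partial\varphi(x_2)+\delta B_{X^*}$.*
2. (Theorems 3.36 and 1.97) *If $\varphi$ is Lipschitz around $\bar x$, then $\partial(h+\varphi)(\bar x)\subset\partial h(\bar x)+\partial\varphi(\bar x)$. Also, $\partial d_\Omega(\bar x)\subset N(\bar x;\Omega)$ for $\bar x\in\Omega$.*
3. (Corollary 2.21) *Every nonempty closed proper subset of an Asplund space has a nonzero Fréchet normal at some point.*
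4. (Theorems 2.34 and 3.59; see also [3]) *The set $\partial h(\bar x)$ is nonempty and consists of the weak$^*$ limits of sequences $x_k^*\in\widehat\partial h(x_k)$ with $x_k\to\bar x$. It is weak$^*$ closed if $X$ is WCG.*
5. (Corollary 3.51) *For $a,b$ near $\bar x$, there are $c\in[a,b]$ and $x^*\in\partial h(c)$ with $h(b)-h(a)\le\langle x^*,b-a\rangle$.*
6. (Theorem 1.90) *Let $G:X\to Z$ be Lipschitz around $\bar x$, and let $(x_k^*,-z_k^*)\in\widehat N((x_k,G(x_k));\operatorname{gph}G)$. If $x_k\to\bar x$, $x_k^*\to x^*$ weak$^*$, and $z_k^*\to z^*$ in norm, then $x^*\in\partial\langle z^*,G\rangle(\bar x)$.*

**Assumptions.** At $\bar x\in F$, we consider the following conditions.

- **(A0)** $\mathcal V_i(\bar x)\ne\emptyset$ for $i\in I$.
- **(A1)** The functions $g_i(\cdot,v)$ have a common Lipschitz constant on a neighborhood $U$ of $\bar x$.
- **(A2)** Each $\mathcal V_i$ is a sequentially compact topological space, and $g_i(x,\cdot)$ is upper semicontinuous for $x\in U$.
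- **(A4)** For $i\in I$, if $x_k\to\bar x$, $v_k\to\bar v\in\mathcal V_i(\bar x)$, and $x_k^*\in\partial_xg_i(x_k,v_k)$ converges weak$^*$ to $x^*$, then $x^*\in\partial_xg_i(\bar x,\bar v)$.

Conditions (A1), (A2) and (A4) are assumed in [17], where (A3) only introduces the functions $\phi_i$. Our main theorem uses (A0) and (A1) alone. They make $\phi_i$ Lipschitz on $U$, and $C_i$ nonempty and weak$^*$ compact.

**Definition 2.1.** Let $Z$ be a Banach space and let $G:X\to Z$ be Lipschitz around $\bar x$. Put $\Delta_tG(u):=(G(\bar x+tu)-G(\bar x))/t$.

(i) The map $G$ is *weakly directionally compact* at $\bar x$ if $\Delta_{t_k}G(u)$ has a weakly convergent subsequence for every $u\in X$ and every sequence $t_k\downarrow0$.

(ii) For a nonempty weak$^*$ compact convex set $V\subset Z^*$, consider the seminorm $\omega_V(z):=\sigma_V(z)+\sigma_V(-z)$. The *compactness defect* of $G$ is

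$$\chi(G,V):=\sup_{\|u\|=1}\ \inf_{E\subset Z\text{ finite}}\ \limsup_{t\downarrow0}\ \min_{z\in E}\omega_V\big(\Delta_tG(u)-z\big).$$

We abbreviate $\chi:=\chi(f,\Theta)$.

**Remark 2.1.** Property (i) is automatic when $Z$ is reflexive. The number $\chi(G,V)$ is a finite, Hausdorff-type measure of noncompactness. Suppose that the subsequences in (i) can be chosen norm convergent. Then $\chi(G,V)=0$, since a positive defect would produce an $\omega_V$-separated sequence $\Delta_{t_k}G(u)$ with $t_k\downarrow0$. This covers maps that are directionally differentiable at $\bar x$. It also covers strictly Lipschitzian maps, for which norm convergent subsequences are required even with moving base points $x_k\to\bar x$.

We shall use the elementary inequality

$$\sigma_V(z)\le\langle v,z\rangle+\omega_V(z)\qquad(v\in V,\ z\in Z).\tag{2.1}$$

**Definition 2.2.** Under (A0) and (A1), the *Danskin defect* of the constraint $i\in I$ is the finite number

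$$\kappa_i:=\max\Big\{0,\ \sup_{\|u\|=1}\Big(\limsup_{t\downarrow0}\frac{\phi_i(\bar x+tu)}t-\sigma_{C_i}(u)\Big)\Big\}.$$

The next lemma is essentially [17, Lemma 2.3]. We include a proof for completeness.

**Lemma 2.2.** *If (A1), (A2) and (A4) hold, then so does (A0). Moreover, $\kappa_i=0$ and $\partial\phi_i(\bar x)\subset C_i$ for $i\in I$.*

*Proof.* By (A2), the suprema defining $\phi_i$ are attained on $U$. Fix $i\in I$ and $u\in X$. Choose $x_k\to\bar x$ and $t_k\downarrow0$ realizing the Clarke derivative $\phi_i^\circ(\bar x;u)$, and let $v_k$ maximize $g_i(x_k+t_ku,\cdot)$. Lemma 2.1(5) gives $w_k\to\bar x$ and $x_k^*\in\partial_xg_i(w_k,v_k)$ such that

$$\phi_i(x_k+t_ku)-\phi_i(x_k)\le g_i(x_k+t_ku,v_k)-g_i(x_k,v_k)\le t_k\langle x_k^*,u\rangle.$$

Along a subsequence, $v_k\to\bar v$ and $x_k^*\to x^*$ weak$^*$. By (A1), $g_i(\bar x,v_k)\to0$, so $\bar v\in\mathcal V_i(\bar x)$ by (A2). Then $x^*\in C_i$ by (A4). Hence $\phi_i^\circ(\bar x;\cdot)\le\sigma_{C_i}$. This gives $\kappa_i=0$ and shows that $C_i$ contains the Clarke subdifferential, and therefore $\partial\phi_i(\bar x)$. ∎

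The following lemma produces the multiplier. Its essential feature is that $z^*$ does not depend on $\varepsilon$.

**Lemma 2.3.** *Let $Z$ be Asplund, let $H:X\to Z$ be Lipschitz on all of $X$, and let $\Gamma\subset Z^*$ be nonempty, weak$^*$ compact and convex. Suppose that $\sigma_\Gamma(H(u))\ge0$ for all $u\in X$. Then there is $z^*\in\Gamma$ such that, for every $\varepsilon>0$, some $u\in X$ is a local minimizer of $\langle z^*,H\rangle+\varepsilon\|\cdot-u\|$.*

*Proof.* If $0\in\Gamma$, take $z^*=0$. Otherwise, $\mathbb R_+\Gamma$ is a weak$^*$ closed convex cone. By the bipolar theorem, it is the dual cone of

$$P:=\{z\in Z\mid\langle w^*,z\rangle\ge0\ \ \forall w^*\in\Gamma\}.$$

Put $A:=\operatorname{cl}(H(X)+P)$. The continuous function $\sigma_\Gamma$ is nonnegative on $A$. It takes a negative value somewhere, because $0$ can be separated from $\Gamma$. Thus $A\ne Z$.

By Lemma 2.1(3), there are $z\in A$ and $z^*\ne0$ with $-z^*\in\widehat N(z;A)$. Since $z+P\subset A$, we have $z^*\in P^+=\mathbb R_+\Gamma$. After rescaling, $z^*\in\Gamma$.

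Let $M$ be a Lipschitz constant of $H$, and let $\delta\in(0,1)$. Choose $\rho>0$ such that

$$\langle z^*,a-z\rangle\ge-\delta\|a-z\|\qquad\forall a\in A\cap B(z,(M+1)\rho).$$

Then choose $u_0\in X$ and $p\in P$ with $\|H(u_0)+p-z\|\le\delta\rho$. For $w\in B(u_0,\rho)$, the point $H(w)+p$ belongs to $A\cap B(z,(M+1)\rho)$. Therefore

$$\langle z^*,H(w)-H(u_0)\rangle\ge-c\delta\rho,\qquad c:=M+1+\|z^*\|.$$

Ekeland's principle gives $u\in B(u_0,\rho/2)$ that minimizes $\langle z^*,H\rangle+2c\delta\|\cdot-u\|$ on $B(u_0,\rho)$. As $\delta$ is arbitrary, the lemma follows. ∎

We have no control over the location of the points $u$ in Lemma 2.3. For this reason, we apply the lemma to a blow-up, in which every point describes behavior arbitrarily close to $\bar x$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. If $G$ is weakly directionally compact at $\bar x$, then $\{\Delta_{1/k}G(u)\mid k\in\mathbb N\}$ is relatively weakly compact by the Eberlein–Šmulian theorem. Hence the weak limit

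$$G_\infty(u):=\text{w-}\lim_{\mathcal U}\Delta_{1/k}G(u)\in Z$$

exists for every $u\in X$. By weak lower semicontinuity of the norm, $G_\infty$ is Lipschitz on all of $X$.

**Lemma 2.4.** *Let $h:X\to\mathbb R$ be Lipschitz around $\bar x$. Suppose that, for every $\varepsilon>0$, some $u\in X$ is a local minimizer of $h_\infty+\varepsilon\|\cdot-u\|$. Then $0\in\operatorname{cl}^*\partial h(\bar x)$.*

*Proof.* Fix $\varepsilon>0$ and a nonzero finite-dimensional subspace $L\subset X$. Let $u$ minimize $h_\infty+\varepsilon\|\cdot-u\|$ on $B(u,\rho)$. Put $Q:=u+\rho B_L$ and $h_k:=\Delta_{1/k}h$.

For large $k$, the functions $h_k$ have a common Lipschitz constant on $B(u,\rho+2)$. Since $Q$ is compact, they converge to $h_\infty$ uniformly on $Q$ along $\mathcal U$. Thus $\sup_Q|h_k-h_\infty|<\varepsilon\rho/2$ for infinitely many $k$. For these $k$, and for $w\in Q$ with $\|w-u\|=\rho$,

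$$h_k(w)+2\varepsilon\rho>h_\infty(w)+\tfrac32\varepsilon\rho\ge h_\infty(u)+\tfrac12\varepsilon\rho>h_k(u).$$

Hence $h_k+2\varepsilon\|\cdot-u\|$ attains its minimum over $Q$ at a relative interior point. Apply Lemma 2.1(1) there, taking for $\varphi$ the sum of $2\varepsilon\|\cdot-u\|$ and the indicator function of $u+L$. We obtain $w_k\in B(u,\rho+1)$ and

$$x_k^*\in\widehat\partial h_k(w_k)=\widehat\partial h(\bar x+w_k/k),\qquad\|x_k^*|_L\|\le3\varepsilon.$$

A subsequence of this bounded sequence converges weak$^*$ to some $x^*\in\partial h(\bar x)$ with $\|x^*|_L\|\le3\varepsilon$. Since $L$ and $\varepsilon$ are arbitrary, $0\in\operatorname{cl}^*\partial h(\bar x)$. ∎

## 3 Robust necessary optimality conditions

In this section, we derive the multiplier rules for (RP). All of them follow from one rule for a maximum of composite functions, which we prove first.

**Theorem 3.1.** *Let $\bar x\in\Omega$, let $\ell\ge0$, and let $J$ be a nonempty finite set. For $j\in J$, let $Z_j$ be Asplund, and let $G_j:X\to Z_j$ be Lipschitz around $\bar x$ and weakly directionally compact at $\bar x$. Let $V_j\subset Z_j^*$ be weak$^*$ compact and convex with $\sigma_{V_j}(G_j(\bar x))=0$, and put $\chi_j:=\chi(G_j,V_j)$. Suppose that*

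$$\liminf_{t\downarrow0}\frac1t\Big(\max_{j\in J}\sigma_{V_j}(G_j(\bar x+tu))+\ell d_\Omega(\bar x+tu)\Big)\ge0\qquad\forall u\in X.\tag{3.1}$$

*Then there are $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, and $v_j\in V_j$ with $\langle v_j,G_j(\bar x)\rangle=0$, such that the function*

$$h:=\sum_{j\in J}\lambda_j\big(\langle v_j,G_j\rangle+\chi_j\|\cdot-\bar x\|\big)+\ell d_\Omega$$

*satisfies $0\in\operatorname{cl}^*\partial h(\bar x)$. If $X$ is WCG, then $0\in\partial h(\bar x)$.*

*Proof.* Put $V_j^0:=\{v\in V_j\mid\langle v,G_j(\bar x)\rangle=0\}$. We first show that

$$\lim_{\mathcal U}k\,\sigma_{V_j}(G_j(\bar x+u/k))\le\sigma_{V_j^0}\big((G_j)_\infty(u)\big)+\chi_j\|u\|\qquad\forall u\in X.\tag{3.2}$$

We drop the index $j$ for this step. Let $q_k:=\Delta_{1/k}G(u)$ and $c>\chi(G,V)\|u\|$. We have $\Delta_tG(su)=s\Delta_{st}G(u)$ for $s>0$. Hence there is a finite set $E$ with $\min_{z\in E}\omega_V(q_k-z)\le c$ for large $k$. One $z\in E$ therefore satisfies $\omega_V(q_k-z)\le c$ for all $k$ in a set belonging to $\mathcal U$.

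The set $V^0$ is the subdifferential of the continuous convex function $\sigma_V$ at $G(\bar x)$. The max formula for directional derivatives gives $v\in V^0$ with

$$\lim_{k\to\infty}\sigma_V(kG(\bar x)+z)=\sigma_{V^0}(z)=\langle v,z\rangle.$$

For the above $k$, sublinearity and (2.1) give

$$k\,\sigma_V(G(\bar x+u/k))=\sigma_V(kG(\bar x)+q_k)\le\sigma_V(kG(\bar x)+z)+\langle v,q_k-z\rangle+c.$$

The right-hand side tends to $\langle v,G_\infty(u)\rangle+c$ along $\mathcal U$. This proves (3.2).

Now consider the Asplund space $Z:=\prod_jZ_j\times\mathbb R^2$, the map $\Phi:=((G_j)_j,\|\cdot-\bar x\|,d_\Omega)$, and the set

$$\Gamma:=\Big\{\Big((\lambda_jv_j)_j,\ \sum_j\lambda_j\chi_j,\ \ell\Big)\ \Big|\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ v_j\in V_j^0\Big\}.$$

This set is the convex hull of finitely many weak$^*$ compact convex sets, so it is weak$^*$ compact and convex. By (3.1) and (3.2),

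$$\sigma_\Gamma(\Phi_\infty(u))=\max_j\big(\sigma_{V_j^0}((G_j)_\infty(u))+\chi_j\|u\|\big)+\ell(d_\Omega)_\infty(u)\ge0\qquad\forall u\in X.$$

Let $z^*\in\Gamma$ be given by Lemma 2.3 for $H=\Phi_\infty$. Then $h:=\langle z^*,\Phi\rangle$ has the stated form, and $h_\infty=\langle z^*,\Phi_\infty\rangle$. Lemma 2.4 and Lemma 2.1(4) complete the proof. ∎

We can now state the main result. For $(y^*,\mu)\in\Lambda$, put

$$r(y^*,\mu):=\langle y^*,\vartheta+\chi e\rangle+\sum_{i\in I}\mu_i\kappa_i.$$

**Theorem 3.2.** *Let $\bar x\in\vartheta\text{-quasi-}\mathcal S^w(RP)$ satisfy (A0) and (A1). Suppose that $f$ is weakly directionally compact at $\bar x$, as is always the case when $Y$ is reflexive. Then there is $(y^*,\mu)\in\Lambda$ such that*

$$0\in\operatorname{cl}^*\big[\partial\langle y^*,f\rangle(\bar x)+N(\bar x;\Omega)\big]+\sum_{i\in I}\mu_iC_i+r(y^*,\mu)B_{X^*}.\tag{3.3}$$

*If $X$ is WCG, the closure can be omitted.*

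*Proof.* Put $G_0(x):=f(x)-f(\bar x)+\|x-\bar x\|\vartheta$. Since $\Delta_tG_0(u)=\Delta_tf(u)+\|u\|\vartheta$, the map $G_0$ is weakly directionally compact and $\chi(G_0,\Theta)=\chi$.

The inactive constraints remain satisfied near $\bar x$. Hence each $x\in\Omega$ near $\bar x$ either has $\phi_i(x)>0$ for some $i\in I$, or is feasible and satisfies $\sigma_\Theta(G_0(x))\ge0$. Exact penalization of a Lipschitz function gives $\ell>0$ such that

$$\max\big\{\sigma_\Theta(G_0(x)),\ \phi_i(x)\ (i\in I)\big\}+\ell d_\Omega(x)\ge0\qquad\text{for all }x\text{ near }\bar x.\tag{3.4}$$

For $i\in I$, define the real function

$$G_i(x):=\sigma_{C_i}(x-\bar x)+\kappa_i\|x-\bar x\|.\tag{3.5}$$

By Definition 2.2, $\phi_i(\bar x+tu)\le G_i(\bar x+tu)+o(t)$ for each fixed $u$. Thus (3.1) holds with $J=\{0\}\cup I$, $V_0=\Theta$ and $V_i=\{1\}$. Here $\chi_i=0$ for $i\in I$.

Apply Theorem 3.1, and set $y^*:=\lambda_0v_0$ and $\mu_i:=\lambda_i$. Then $(y^*,\mu)\in\Lambda$ and, up to an additive constant,

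$$h=\langle y^*,f\rangle+\ell d_\Omega+\sum_{i\in I}\mu_i\sigma_{C_i}(\cdot-\bar x)+r(y^*,\mu)\|\cdot-\bar x\|.$$

By Lemma 2.1(2),

$$\partial h(\bar x)\subset\partial\langle y^*,f\rangle(\bar x)+N(\bar x;\Omega)+\sum_{i\in I}\mu_iC_i+r(y^*,\mu)B_{X^*}.$$

This proves the WCG case. In general, the sum of the last two terms is weak$^*$ compact and can be taken outside the closure, which gives (3.3). ∎

**Corollary 3.3.** *Let $X$ be WCG, and let $\bar x\in\vartheta\text{-quasi-}\mathcal S^w(RP)$ satisfy (A0), (A1) and $\kappa_i=0$ for $i\in I$. If $f$ is directionally differentiable at $\bar x$, or strictly Lipschitzian there, then (1.1) holds for some $(y^*,\mu)\in\Lambda$. Furthermore, $y^*\ne0$ whenever*

$$0\notin\operatorname{co}\bigcup_{i\in I}C_i+N(\bar x;\Omega).\tag{3.6}$$

*Proof.* Combine Theorem 3.2 with Remark 2.1. If $y^*=0$, then $\sum_i\mu_i=1$, and (1.1) contradicts (3.6). ∎

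**Remark 3.1.** By Lemma 2.2, the hypotheses of Corollary 3.3 on the constraints follow from those of [17]. The convex hull in (3.6) cannot be omitted, although the qualification condition of [17] tests each $C_i$ separately. On $\mathbb R^2$, take $f(x)=x_1$, $\vartheta=0$, and the constraints $x_1^2\pm x_2\le0$. The only feasible point is $0$, and both constraint gradients there are nonzero, but (1.1) forces $y^*=0$.

For affine uncertainty, the conclusion can be strengthened. The form used below includes constraints $a(x)+\langle v,G(x)\rangle$, by passing to $\mathcal V\times\{1\}$.

**Theorem 3.4.** *Let $g_i(x,v)=\langle v,G_i(x)\rangle$, where $Z_i$ is Asplund, $G_i:X\to Z_i$ is locally Lipschitz, and $\mathcal V_i\subset Z_i^*$ is weak$^*$ compact and convex. Let $\bar x\in\vartheta\text{-quasi-}\mathcal S^w(RP)$, and suppose that $f$ and $G_i$, $i\in I$, are weakly directionally compact at $\bar x$. Then there are $(y^*,\mu)\in\Lambda$ and $\bar v_i\in\mathcal V_i(\bar x)$ such that*

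$$0\in\operatorname{cl}^*\Big[\partial\Big(\langle y^*,f\rangle+\sum_{i\in I}\mu_ig_i(\cdot,\bar v_i)\Big)(\bar x)+N(\bar x;\Omega)\Big]+\Big(\langle y^*,\vartheta+\chi e\rangle+\sum_{i\in I}\mu_i\chi(G_i,\mathcal V_i)\Big)B_{X^*}.$$

*The closure can be omitted if $X$ is WCG. The radius equals $\langle y^*,\vartheta\rangle$ if the maps are directionally differentiable at $\bar x$.*

*Proof.* Conditions (A0) and (A1) hold, and $\phi_i=\sigma_{\mathcal V_i}\circ G_i$. With $G_0$ as before, (3.4) therefore implies (3.1) for $V_0=\Theta$ and $V_i=\mathcal V_i$, $i\in I$. Apply Theorem 3.1, and put $y^*:=\lambda_0v_0$, $\mu_i:=\lambda_i$ and $\bar v_i:=v_i$. Then separate the norm and distance terms by Lemma 2.1(2). ∎

The following example shows that these rules contain information that the fuzzy and coderivative rules miss.

**Example 3.1.** Write $L^2=L^2(0,1)$. Let $X=L^2\times L^2$, $Y=L^2\times\mathbb R$, $K=\{(y,s)\mid\|y\|\le s\}$ and $e=(0,1)$, so that $\Theta=B_{L^2}\times\{1\}$. Let $T$ be a compact, self-adjoint and injective operator on $L^2$, and put

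$$G(x_1,x_2):=\Big(|x_1|+Tx_2,\ \int_0^1x_1\Big).$$

This map is Lipschitz and positively homogeneous, hence directionally differentiable at $\bar x=0$.

For $y^*=(b,1)\in\Theta$, every subgradient of $\langle y^*,G\rangle$ has second component $Tb$. This vanishes only for $b=0$, and then the only subgradient is $(1,0)$. Consequently,

$$0\notin\partial\langle y^*,G\rangle(0)\qquad\forall y^*\in\Theta.\tag{3.7}$$

Let $r_k$ be the Rademacher functions, and put $y_k^*:=(r_k,1)$. The function $\langle y_k^*,G\rangle$ is Fréchet differentiable at $(-r_k/k,0)$ with derivative $(0,Tr_k)$. Indeed, the remainder for an increment $w$ of $x_1$ is at most

$$2\int_{\{|w|>1/k\}}|w|\le2k\|w\|^2.$$

Moreover, $\|Tr_k\|\to0$ and $y_k^*\to\bar y^*:=(0,1)$ weakly. Hence $(0,-\bar y^*)\in N((0,0);\operatorname{gph}G)$. In view of (3.7) and [12, Theorem 3.28], $G$ is not strictly Lipschitzian at $0$.

(a) Take $f=G$, $\Omega=X$, $\vartheta=0$, and no active constraints. The origin satisfies both the fuzzy condition [17, Theorem 3.2] and the normal coderivative condition. However, (3.7) and Corollary 3.3 show that it is not weakly efficient.

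(b) Take $\Omega=X$ and the constraint $g_1(x,v)=\langle v,G(x)\rangle$, where $v\in\Theta$ and $\Theta$ has the weak topology. The sequence above shows that (A4) fails. By homogeneity, $(0,Tr_k)\in\partial_xg_1(0,y_k^*)$, so $0\in C_1$. Thus (1.1) holds trivially with $y^*=0$, whatever the objective. In contrast, (3.7) forces the multiplier $y^*$ of Theorem 3.4 to be nonzero.

Without weak directional compactness, we obtain an approximate rule. It still uses subgradients at $\bar x$ only.

**Theorem 3.5.** *Let $Y$ be any Banach space, and let $\bar x\in\vartheta\text{-quasi-}\mathcal S^w(RP)$ satisfy (A0) and (A1). For every weak$^*$ neighborhood $W$ of $0\in X^*$, there is $(y^*,\mu)\in\Lambda$ with*

$$0\in\partial\langle y^*,f\rangle(\bar x)+N(\bar x;\Omega)+\sum_{i\in I}\mu_iC_i+r(y^*,\mu)B_{X^*}+W.\tag{3.8}$$

*Proof.* Assume that $\bar x=0$. Choose a finite-dimensional subspace $L$ and $\varepsilon>0$ such that $\|x^*|_L\|\le2\varepsilon$ implies $x^*\in W$. Let $G_0$ be as in the proof of Theorem 3.2. Inequality (3.4) remains valid.

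For small $t$, the maps $\Delta_tG_0$ have a common Lipschitz constant on $B_X$. A sufficiently fine finite net in the unit sphere of $L$ therefore yields a finite set $E\subset Y$ such that

$$\min_{y\in E}\omega_\Theta(\Delta_tG_0(u)-y)\le\chi+\varepsilon$$

for all small $t$, uniformly over unit vectors $u\in L$.

For $y\in E$, choose $b_y\in\Theta$ with $\langle b_y,y\rangle=\sigma_\Theta(y)$. Sublinearity and (2.1) give $\sigma_\Theta(q)\le\langle b_y,q\rangle+\omega_\Theta(q-y)$ for all $q\in Y$. Hence

$$\sigma_\Theta(G_0(x))\le\max_{y\in E}\langle b_y,G_0(x)\rangle+(\chi+\varepsilon)\|x\|$$

for $x\in L$ near $0$. Both sides are Lipschitz. The inequality thus holds for all $x$ near $0$ once $Md_L(x)$ is added on the right, with $M$ large enough.

Apply Theorem 3.1 to the real functions $\langle b_y,G_0\rangle+(\chi+\varepsilon)\|\cdot\|+Md_L$, $y\in E$, and to the functions (3.5), each with $V=\{1\}$. Put $y^*:=\sum_y\lambda_yb_y$ and $\mu_i:=\lambda_i$. Let $R$ denote the right-hand side of (3.8) without $W$. The sum rule gives $0\in\operatorname{cl}^*(R+\varepsilon B_{X^*}+L^\perp)$. Hence some $x^*\in R$ satisfies $\|x^*|_L\|\le2\varepsilon$, and so $-x^*\in W$. ∎

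**Remark 3.2.** We have not determined whether the closure in (3.3) is needed when $X$ is not WCG. Nor have we determined whether $W$ can be removed from (3.8) for every Asplund space $Y$.

## 4 Sharpness of the robust optimality conditions

In this section, we identify the cones for which no defect is ever needed. We then show that the coefficients in Theorem 3.2 are optimal and that the Asplund property of $Y$ cannot be dropped.

**Theorem 4.1.** *For an Asplund space $Y$, the following statements are equivalent.*

(i) *For every Asplund space $X$, every problem (RP) ordered by $K$, every $\vartheta\in K$, and every $\bar x\in\vartheta\text{-quasi-}\mathcal S^w(RP)$ satisfying (A1), (A2) and (A4), inclusion (1.1) holds for some $(y^*,\mu)\in\Lambda$.*

(ii) *The same is true in the special case $X=\Omega=\mathbb R$, $\vartheta=0$, $n=1$ and $g_1\equiv-1$.*

(iii) *The base $\Theta$ of $K^+$ is norm compact.*

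*Proof.* Clearly, (i) implies (ii).

Suppose that (iii) holds. Put $\Phi:=(G_0,(\phi_i)_{i\in I},d_\Omega)$ and $\Gamma:=\Lambda\times\{\ell\}$, with $G_0$ and $\ell$ as in (3.4). The set $\Gamma$ is convex and norm compact. By (3.4), the point $(\bar x,0)$ is a local minimizer of $(x,z)\mapsto\sigma_\Gamma(z)$ on $\operatorname{gph}\Phi$. Lemma 2.1(1) gives $x_k\to\bar x$ and

$$(x_k^*,-z_k^*)\in\widehat N((x_k,\Phi(x_k));\operatorname{gph}\Phi),\qquad\|x_k^*\|\to0,\qquad d_\Gamma(z_k^*)\to0.$$

A subsequence of $(z_k^*)$ converges in norm to some $z^*=(y^*,\mu,\ell)\in\Gamma$. By Lemma 2.1(6), $0\in\partial\langle z^*,\Phi\rangle(\bar x)$. The sum rule and Lemma 2.2 give (1.1), so (i) holds.

Now suppose that (iii) fails. We first construct a weakly null sequence $(y_k)_{k\ge0}$ in $Y$ such that

$$\sigma_\Theta\ge1\quad\text{on each segment }[y_k,y_{k+1}].\tag{4.1}$$

Since $\Theta$ is weak$^*$ sequentially compact but not norm compact, there are $b_k\in\Theta$ converging weak$^*$ to some $b$, with $\inf_k\|b_k-b\|>0$. Choose a bounded sequence $(w_k)$ with $\langle b_k-b,w_k\rangle\ge3$. Its closed span has a separable dual, so we may assume that $(w_k)$ is weakly Cauchy.

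Choose $m(k)>k$ with $|\langle b_{m(k)}-b,w_k\rangle|\le1$. Put $y_k:=w_{m(k)}-w_k$ and $a_k:=b_{m(k)}$. Then $y_k\to0$ weakly, and $\langle a_k,y_k\rangle\ge2+\langle b,y_k\rangle$. Let $R\ge1$ bound all the numbers $|\langle a,y_k\rangle|$ with $a\in\Theta$. After passing to a subsequence, we have

$$\langle a_k,y_k\rangle\ge1\quad\text{and}\quad|\langle a_k,y_{k+1}\rangle|\le\frac1{4R}\qquad\text{for all }k.$$

The functional $2Ra_k+a_{k+1}\in(2R+1)\Theta$ is at least $1/2$ at both $y_k$ and $y_{k+1}$. Multiplying the sequence $(y_k)$ by $4R+2$ gives (4.1).

Let $z:[0,\infty)\to Y$ be affine on each interval $[k,k+1]$, with $z(k)=y_k$. Define

$$\zeta(0):=0,\qquad\zeta(t):=t\,z\big(\max\{0,\ln(1/t)\}\big)\quad(t>0),\qquad f(x):=xe+\zeta(|x|).\tag{4.2}$$

For $t\in(0,1)$ outside a countable set, $\zeta'(t)=z(s)-z'(s)$, where $s=\ln(1/t)$. These derivatives are bounded and tend weakly to $0$ as $t\downarrow0$. Hence $f$ is Lipschitz. Moreover, for each $y^*\in Y^*$, the Lipschitz constant of $\langle y^*,\zeta(|\cdot|)\rangle$ on $[-\delta,\delta]$ tends to $0$ with $\delta$. It follows that

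$$\partial\langle y^*,f\rangle(0)=\{1\}\qquad\forall y^*\in\Theta.\tag{4.3}$$

On the other hand, (4.1) gives $\sigma_\Theta(f(x))\ge x+|x|\ge0$ for every $x$. Thus $0$ is weakly efficient, while (1.1) fails by (4.3). So (ii) fails. ∎

**Remark 4.1.** The pointed cone of Example 3.1 violates (iii). Hence [17, Theorem 3.3] is false as stated, even with $X=\mathbb R$ and a Hilbert space $Y$. Theorem 3.2 applies to every locally Lipschitz objective in that setting.

**Example 4.1** (The coefficient of $\chi$ is optimal). Let $Y=c$ be the space of convergent sequences with its positive cone, and let $e=(1,1,\dots)$. Then $\sigma_\Theta(y)=\sup_my(m)$ and $\omega_\Theta(y)=\sup_my(m)-\inf_my(m)$.

Use (4.2) with $y_k=e_{k+1}+e_{k+2}$, where $e_m$ are the unit vectors. This sequence is weakly null and satisfies (4.1), so $0$ is weakly efficient and (4.3) holds. The quotients $\Delta_tf(u)$ converge weakly to $ue$, so Theorem 3.2 applies. Since $\omega_\Theta(\Delta_tf(\pm1))=1$, we have $\chi\le1$. By (4.3), inclusion (3.3) requires a radius of at least $1$. Taking $\vartheta=0$, we see that $\chi=1$ and that $\chi$ cannot be replaced by $\theta\chi$ with $\theta<1$.

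**Example 4.2** (The coefficient of $\kappa_i$ is optimal). Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $e=1$, $\Omega=\mathcal V_1=[-1,1]$, $\vartheta=0$ and $f(x)=x$. Put

$$g_1(x,v):=x+x^2+\max\{0,|v|-2|x-v|\}.$$

On $\Omega$, we have $\phi_1(x)=x+|x|+x^2$, so $F=\{0\}$. Each $g_1(\cdot,v)$ equals $x+x^2$ near $0$. Hence $C_1=\{1\}$ and $\kappa_1=1$. With $\theta\kappa_1$ in place of $\kappa_1$, inclusion (3.3) reads $0\in1+\theta\mu_1[-1,1]$. This is impossible for $0\le\theta<1$.

**Example 4.3** (The Asplund property of $Y$ is needed). Let $S$ be the unit circle of $X=\mathbb R^2$, and let $Y=C(S)$ with its positive cone. Define $f(x)(v):=-|\langle x,v\rangle|$. This map is Lipschitz and positively homogeneous, so it is directionally differentiable at $0$. Every $f(x)$ vanishes somewhere on $S$, so $0$ is weakly efficient for the unconstrained problem.

For $y^*\in K^+\setminus\{0\}$, we have $\langle y^*,f\rangle=-p$, where $p$ is a nonzero seminorm. Choose $\gamma>0$ with $p\ge\gamma\|\cdot\|$ on $(\ker p)^\perp$. At points of $\ker p$, the function $-p$ has no Fréchet subgradient. At any other point $x$, let $x'$ be the projection of $x$ onto $(\ker p)^\perp$. Since $p(x+tx')=(1+t)p(x')$ for $t\ge0$, every $x^*\in\widehat\partial(-p)(x)$ satisfies

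$$\langle x^*,x'\rangle\le-p(x')\le-\gamma\|x'\|.$$

Thus $\|x^*\|\ge\gamma$, and so $0\notin\partial\langle y^*,f\rangle(0)$. Therefore Theorem 3.2 does not extend to all Banach spaces $Y$, and $W$ cannot be deleted from Theorem 3.5.
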